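# A Communication Threshold for Sampling the Ferromagnetic Ising Model on Large-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed system can simulate single-site dynamics cheaply on both sides of the uniqueness threshold. We ask when it can sample the Gibbs distribution with much less communication than it takes to send the graph. We study the zero-field Ising model at inverse temperature $\beta=\pm b/\Delta$, for constant $b$, on $n$-node graphs of maximum degree at most $\Delta$.

If $b<1$, one message of $O(\log^5 n)$ bits per node suffices, given shared randomness. If $b>1$ and $\Delta_0(b)\le\Delta\le n^{\alpha}$, where $\alpha>0$ is a small absolute constant, then even two machines must exchange $\Omega(nΔ)$ bits. This is tight up to a logarithmic factor and allows any number of rounds and unlimited computation. It holds for the ferromagnet, although that model can be sampled in polynomial time and its energy function has sparse approximations.

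The main idea is to *amplify the disorder*. Nested critical Curie–Weiss models give a ferromagnetic network that magnifies small random changes in its couplings, until a sample reveals a statistic that is expensive to compute.

## 1 Introduction

Drawing samples from a graphical model is a basic task in statistics, physics and randomized computation, and the graph is often spread over many machines. The standard example is the *Ising model* on a graph $G=(V,E)$ with $n$ nodes and maximum degree at most $\Delta$:
$$\mu(\sigma)\propto\exp\Big(\beta\sum_{uv\in E}\sigma_u\sigma_v\Big),\qquad \sigma\in\{\pm1\}^V .$$
It is *ferromagnetic* if $\beta>0$. The usual sampler is a single-site chain.

> **Algorithm 1: Glauber dynamics.** Starting from a given configuration, repeat $N$ times: choose a uniformly random node and redraw its spin from its conditional law given its neighbors.

Feng, Hayes and Yin [FHY] showed that a Metropolis chain satisfying a Lipschitz condition can be run for $N$ steps in $O(N/n+\log n)$ rounds on the network $G$. Their method is to resolve an update before all neighboring spins are known. Liu and Yin [LY] extended the bound to single-site dynamics with a bounded Dobrushin matrix. For the Ising model these results cover $|\beta|=b/\Delta$ for every constant $b$. The uniqueness condition $(\Delta-1)\tanh|\beta|<1$ has its threshold at $b=1$ as $\Delta$ grows. For $b>1$ the chain is thus cheap to simulate, but it may mix slowly. Can a different distributed algorithm sample cheaply there?

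The known obstacles do not settle this. The $\Omega(\mathrm{diam})$ round bound of Feng, Sun and Yin [FSY], proved for the hardcore model, concerns distances in $G$ and does not apply when any two machines can talk. NP-hardness beyond uniqueness [Sly, SS] concerns computation, and only antiferromagnets. In the congested clique, Sobel [Sob] gave fast algorithms for rapidly mixing models and a conditional lower bound for high-accuracy counting.

For the ferromagnet there are good reasons to expect a cheap algorithm. It can be sampled in polynomial time at every temperature [JS, RW]. Its energy is a cut function, so it is approximated by a weighted graph with $\tilde O(n)$ edges [BK], which can be computed from small sketches [AGM]. We show that, in the worst case, the machines must nevertheless send essentially the whole graph.

### 1.1 Our results

The communication models are defined in Section 2. The *error* of a sampler is the total variation distance between its output and the target distribution.

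**The Ising model.**

**Theorem 1.1 (main theorem).** *There is an absolute constant $\alpha>0$ with the following property. Fix $b>0$, and consider the zero-field Ising model with $\beta=b/\Delta$, or with $\beta=-b/\Delta$, on $n$-node graphs of maximum degree at most $\Delta$.*

1. *If $b<1$, there is a one-round sampler with shared randomness and error at most $1/n$ in which each node sends $O_b(\log^5n)$ bits.*
2. *If $b>1$ and $\Delta_0(b)\le\Delta\le n^\alpha$, every two-party sampler with error at most $1/4$ communicates $\Omega_b(n\Delta)$ bits. This holds even on bipartite graphs.*

Sending the graph costs $O(n\Delta\log n)$ bits, so part 2 is tight up to a logarithmic factor. We know of no earlier superlinear communication lower bound for sampling a ferromagnetic model.

**Corollary 1.2.** *In the setting of part 1, one pass over the edges and $n\,\mathrm{polylog}\,n$ bits of memory suffice. In the setting of part 2, a $P$-pass sampler needs $\Omega_b(n\Delta/P)$ bits of memory, and a sampler in the broadcast congested clique needs $\Omega_b(\Delta/\log n)$ rounds.*

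**General pairwise models.** Part 1 is the easier half, and it follows from a general simulation result. Let $\nu$ be a distribution on $[q]$, let $A:[q]^2\to[0,1]$ be symmetric, and let $\mu(\sigma)\propto\prod_v\nu(\sigma_v)\prod_{uv\in E}A(\sigma_u,\sigma_v)$.

**Condition 1.** There is a constant $C$ such that for all $a,a_1,\dots,a_\Delta\in[q]$,
$$\mathbb E_{c\sim\nu}[1-A(c,a)]\le \frac C\Delta,\qquad \mathbb E_{c\sim\nu}\prod_{i=1}^{\Delta}A(c,a_i)\ge\frac1C .$$

The first inequality is a pairwise form of the Lipschitz condition of [FHY].

**Theorem 1.3.** *Assume Condition 1 and let $N\le n^2$. Start Algorithm 1 from independent spins with law $\nu$. Its state after $N$ steps can be sampled with error at most $n^{-2}$:*

- *in one round, with shared randomness and messages of $O((N/n+\log n)^2\log^3n)$ bits;*
- *in one pass, with $n\cdot\mathrm{poly}(N/n,\log n,\log q)$ bits of memory.*

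**Ferromagnetic amplifiers.** Part 2 rests on a fact about the Ising model itself. A *network* is a finite multigraph with edge weights $w_e$, carrying the Ising weight $\exp(\sum_{e=uv}w_e\sigma_u\sigma_v)$. Suppose two nodes $a,a'$ are named as *terminals*. Summing out all other spins leaves a constant times $\exp(K\sigma_a\sigma_{a'})$. We call $K$ the *effective coupling*.

**Theorem 1.4 (amplifier).** *For every $\Gamma>0$ there is a two-terminal network with nonnegative weights and $k$ distinguished edges, called inputs, whose effective coupling $F$, as a function of the input weights, satisfies*
$$0\le F(1,\dots,1)\le\tfrac12,\qquad \partial_iF(1,\dots,1)\ge\Gamma/\sqrt k\quad(1\le i\le k).$$
*Moreover, a group of weight-preserving automorphisms fixes the terminals and permutes the inputs transitively.*

**Remark 1.1.** The constant $\alpha$ comes from a limiting argument and is not explicit. We do not treat the critical value $b=1$, or $b>1$ with $\Delta>n^\alpha$. The two bounds in Theorem 1.1 separate once $\Delta\gg\log^5n$.

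## 2 Model of Communication

The input graph is simple. The set $V$, the bound $\Delta$ and the parameters of the model are known to everyone. Local computation is free.

- In a *one-round* protocol, each node knows its neighbors and a shared random string. It sends one message to a referee, who sees the same string and outputs the sample.
- In a *two-party* protocol, the nodes are divided between Alice and Bob by a known, worst-case partition. Each party knows all edges incident to its nodes and must output their spins. They share randomness and may talk for any number of rounds. The cost is the maximum number of bits exchanged.
- A *streaming* algorithm reads the edges in a worst-case order, in one or more passes.
- In the *broadcast congested clique*, each node knows its neighbors and broadcasts $O(\log n)$ bits to all nodes in each round.

Two parties can simulate a $P$-pass algorithm with memory $S$ using $2PS+n$ bits. They can simulate a broadcast round using $O(n\log n)$ bits. The lower bounds of Corollary 1.2 therefore follow from Theorem 1.1.

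## 3 Technique Overview: *Amplify the Disorder*

The upper bound takes resolution in advance to its limit. Once the random choices of the chain are fixed, most edges cannot affect any update, whatever happens earlier. Those edges need not be sent.

For the lower bound we use correlation testing, a form of the Gap-Hamming problem [CR, HLPS]. Alice and Bob hold Gaussian vectors of length $\Theta(n\Delta)$, which are either independent or slightly correlated. They encode their vectors in the edges of many small *blocks*. Each block has $O(\Delta)$ nodes and stores $\Theta(\Delta^2)$ coordinates. It acts on the rest of the graph like a single edge, whose weight has constant correlation with the inner product of the stored coordinates. The difficulty is that this weight fluctuates only by $1/\mathrm{poly}(\Delta)$, far too little to be seen in a sample.

We therefore combine $k$ independent noisy edges in a network with effective coupling $F$. To first order, this preserves the correlation with the total inner product and multiplies the standard deviation by $\|\nabla F\|_2$. If this norm exceeds one, then $O(\log\Delta)$ levels of substitution bring the fluctuation up to a constant. The number of nodes grows only by a constant factor, since the levels form a tree.

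A large gradient is not easy to obtain. In percolation with edge probability $1/2$, Bessel's inequality bounds the gradient of the probability of any event by $1$. Exceeding such a bound is the finite analogue of Harris's criterion for disorder to be relevant [Har, CCFS]. We achieve it by nesting critical Curie–Weiss models. Each nesting multiplies a suitable measure of sensitivity by about $1.19$.

The nesting is modeled on Dyson's hierarchical model [Dys], and the Curie–Weiss limit is due to Simon and Griffiths [SG] and Ellis and Newman [EN]. The gain reflects the mechanism behind the divergence of the specific heat in four-dimensional $\varphi^4$ theory (see [BBS]). Growth of disorder under repeated substitution was studied by Derrida and Gardner [DG].

Finally, the weighted network must be realized by an unweighted graph of degree at most $\Delta$. As in [Sly], we represent a spin by the phase of a gadget. This is the only step that needs $b>1$.

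## 4 One-Round Simulation of Single-Site Dynamics

We generate all proposals beforehand, as in [FHY], and give each edge its own coin, as in [FSY]. Discarding edges that cannot create a conflict is the idea of palette sparsification [ACK], applied here to sampling.

*Proof of Theorem 1.3.* We may assume $n\ge3$. Implement an update at $v$ by up to $\lceil5C\ln n\rceil$ *trials*. A trial draws $c\sim\nu$ and an independent uniform $U_u\in[0,1]$ for each neighbor $u$. It passes if $U_u\le A(c,\sigma_u)$ for every neighbor $u$. The first passing proposal becomes the new spin, and it has the correct conditional law. By Condition 1, all trials of an update fail with probability at most $n^{-5}$.

With probability at least $1-n^{-3}$, every node is updated $O(N/n+\log n)$ times, and so needs at most $\ell=O((N/n+\log n)\log n)$ trials. The shared string supplies the order of the updates, initial spins $c_{v,0}$, proposals $c_{v,1},\dots,c_{v,\ell}$, and coins $U_{v,i,u}$ for all pairs of nodes.

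Call a neighbor $u$ *relevant* to $v$ if $U_{v,i,u}>A(c_{v,i},c_{u,j})$ for some $i,j$. The spin of $u$ is always one of the $c_{u,j}$, so an irrelevant neighbor never makes a trial fail. Given the proposals of $v$, its neighbors are relevant independently, each with probability at most $\ell(\ell+1)C/\Delta$. By a Chernoff bound, with probability at least $1-n^{-3}$ every node has $O(\ell^2)$ relevant neighbors.

Each node sends the names of its relevant neighbors, truncated at this bound, and the referee runs the chain. The error is at most $3n^{-3}\le n^{-2}$.

A streaming algorithm stores the update order and the proposals. It draws the coins of an edge when the edge arrives. It keeps the edge, with the outcomes of the $O(\ell^2)$ comparisons, only if one endpoint is relevant to the other. ∎

For the Ising model, take $\nu$ uniform and $A(c,a)=e^{\beta ca-|\beta|}$. Condition 1 holds with $C=e^{2b}$. The influence of a neighbor is at most $\tanh|\beta|\le b/\Delta$. So for $b<1$, path coupling bounds the distance from $\mu$ after $N$ steps by $ne^{-(1-b)N/n}$. Taking $N=O_b(n\log n)$ proves part 1 of Theorem 1.1 and the upper bound in Corollary 1.2.

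## 5 Analysis of the Lower Bound

From now on $b>1$ is fixed and $\beta=b/\Delta$. Asymptotic notation refers to $\Delta\to\infty$. Constants may depend on $b$ unless they are called absolute. Our graphs have a fixed bipartition, and flipping the spins on one side changes $\beta$ to $-\beta$. So it suffices to treat the ferromagnet.

**Lemma 5.1 (main theorem, reduced to one component).** *There are an absolute constant $\kappa$ and a constant $c>0$ such that the following holds for all large $\Delta$. There are integers $n_0\le\Delta^\kappa$ and $N_0\ge c\,n_0\Delta$, and a rule that builds a graph on $n_0$ nodes from $X,Y\in\mathbb R^{N_0}$ and shared coins, with these properties.*

1. *The graph has maximum degree at most $\Delta$, a fixed bipartition, and a fixed division of its nodes between Alice and Bob.*
2. *Alice's incident edges are determined by $X$ and the coins. Bob's are determined by $Y$ and the coins.*
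3. *There is a function $\psi$ of Alice's spins, with $|\psi|\le1$, such that for independent standard Gaussian vectors $X,Y$ and a Gibbs sample $\sigma$ of the resulting graph,*
$$\mathbb E\big[\psi(\sigma)\langle X,Y\rangle\big]\ge c\sqrt{N_0}.$$

We combine it with a result of Hadar, Liu, Polyanskiy and Shayevitz.

**Proposition 5.2 ([HLPS]).** *Let Alice and Bob hold the two coordinates of any number of independent pairs of standard Gaussians with correlation $\rho$. For a randomized interactive protocol of at most $B$ bits, let $\Pi_\rho$ be the law of the transcript. Then $D_{\mathrm{KL}}(\Pi_\rho\|\Pi_0)\le\rho^2B$.*

*Proof of Theorem 1.1, part 2.* Let $\alpha=1/(\kappa+1)$, so that $\ell=\lfloor n/n_0\rfloor\ge\Delta$. Give the parties $\ell N_0$ Gaussian pairs whose correlation is either $0$ or
$$\rho=\frac{12}{c\sqrt{\ell N_0}}.$$
They build $\ell$ independent copies of the graph of Lemma 5.1 and add isolated nodes.

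Let $\mathcal L$ be the likelihood ratio of the two hypotheses for the data of one copy. We have $\mathbb E_0\mathcal L^2=(1-\rho^2)^{-N_0}$ and $\mathbb E_\rho\langle X,Y\rangle=\rho N_0$. Hence
$$\mathbb E_0\big(\mathcal L-1-\rho\langle X,Y\rangle\big)^2=(1-\rho^2)^{-N_0}-1-\rho^2N_0=O(\ell^{-2}).$$
For large $\Delta$ this gives
$$\mathbb E_\rho\psi-\mathbb E_0\psi\ge c\rho\sqrt{N_0}-O(1/\ell)\ge6/\sqrt\ell .$$

For an exact sample, the sum of $\psi$ over the copies has variance at most $\ell$ under each hypothesis. Its two means differ by at least $6\sqrt\ell$. By Chebyshev's inequality, comparing the sum with the midpoint errs with probability at most $1/9$. For a sampler with error $1/4$, it errs with probability at most $1/9+1/4<3/8$.

Alice performs this test and announces the result. If the sampler uses $B$ bits, we obtain a protocol of $B+1$ bits with $d_{\mathrm{TV}}(\Pi_\rho,\Pi_0)\ge1/4$. Pinsker's inequality and Proposition 5.2 give $\rho^2(B+1)\ge1/8$. So $B=\Omega(\ell N_0)=\Omega(n\Delta)$. ∎

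It remains to prove Lemma 5.1. We use *Griffiths' inequality* [Gri] in this form: in a network with nonnegative weights, the expectation of a polynomial in the spins with nonnegative coefficients is nondecreasing in every weight.

### 5.1 Realizing a network by a graph

Fix $b_1\in(1,b)$, and let $m\in(0,1)$ solve $m=\tanh(b_1m)$. Let $0<\theta\le\min\{1/8,(b-b_1)/4\}$ be a constant, to be chosen in Section 5.2. Set
$$D=\lfloor b_1/\beta\rfloor,\qquad p=\lceil\Delta^{0.55}\rceil,\qquad\delta=\Delta^{-0.1},\qquad r=2\lfloor\theta/(2\beta)\rfloor .$$
Note that $\beta p^2=\Theta(\Delta^{0.1})$ and $\beta r\le\theta$.

A *skeleton* is a multigraph without loops or isolated nodes. Each edge is labeled either by a weight $w\in[0,w_{\max}]$ or by a *signing* $\xi\in\{\pm1\}^{L\times R}$. Here $w_{\max}$ is a constant and $|L|=|R|=r$. The *realization* of a skeleton is built from four kinds of pieces.

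- A *cell* is a copy of $K_{D,D}$. Its *port* is a set of $p$ nodes on one side.
- Each skeleton node becomes a *hub*. This is a sequence of cells in which consecutive ports are completely joined. One port is reserved for each incident skeleton edge. Consecutive reserved ports are $\lambda$ or $\lambda+1$ positions apart, and the outermost ones are that far from the ends, where $\lambda$ is a constant. The slack lets us choose the parity of each reserved position.
- An edge of weight $w$ becomes a *connector*. It completely joins an even-position port of one hub to $\lfloor w/(\beta pm^2)\rfloor$ nodes of an odd-position port of the other.
- An edge with signing $\xi$ becomes a *block*, the 2-lift of $K_{r,r}$ given by $\xi$ [BL]. It has nodes $u^+,u^-$ for $u\in L\cup R$, and edges $u^+v^{\xi_{uv}}$ and $u^-v^{-\xi_{uv}}$ for $(u,v)\in L\times R$. Take a node $\tau$ in an even-position port of one hub and a node $\tau'$ in an even-position port of the other. Join both to every $u^\pm$ with $u\in L$.

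The realization is simple and bipartite, and it has $O(\lambda\Delta)$ nodes per skeleton edge. Its degrees are at most $D+3p+2r\le\Delta$. Its node set and bipartition do not depend on the signings.

For a port configuration $x$, write $\bar x$ for its average spin. The *phase* of a hub is the sign of $\bar x$ in its first cell.

**Lemma 5.3.** *For every constant $\kappa'$ there is a constant $\lambda$ such that the following holds, uniformly over skeletons with at most $\Delta^{\kappa'}$ edges. Under the Gibbs distribution of the realization, the phases are within total variation distance $o(1)$ of the Ising model on the skeleton with these weights:*

- *an edge labeled $w$ has weight $\hat w=w+o(1)$, which for given $b,\Delta$ depends only on $w$;*
- *an edge labeled $\xi$ has weight $K(\xi)$, where*
$$\tanh K(\xi)=\hat m^2\,\frac{\mathcal R(\xi)-1}{\mathcal R(\xi)+1}.\tag{1}$$

*Here $\hat m=m+o(1)$ does not depend on the skeleton, and $\mathcal R(\xi)$ is the ratio of the block's partition functions for $\sigma_\tau=\sigma_{\tau'}$ and for $\sigma_\tau\ne\sigma_{\tau'}$.*

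*Proof.* **Each cell is in a phase.** Let $\pi_0$ be the law of the port of an isolated cell. Let $\chi(u)$ be $b_1u^2/2$ plus the entropy of a sign with mean $u$. The configurations whose two sides have average spins $u,u'$ have total weight
$$\exp\Big(D\big[\chi(u)+\chi(u')-\tfrac{b_1}2(u-u')^2\big]+O(\log D)\Big).$$
The function $\chi$ is maximized exactly at $\pm m$, where $\chi''<0$. So $\big||u|-m\big|\le\delta/2$ except with probability $e^{-\Omega(\delta^2D)}$. Hoeffding's bound for sampling without replacement then gives
$$\pi_0\big(\big||\bar x|-m\big|>\delta\big)\le e^{-\Omega(p\delta^2)}=e^{-\Omega(\Delta^{0.35})}.$$
In the realization, the couplings leaving a cell sum to $O(\Delta^{0.1})$. They change probabilities by a factor $e^{O(\Delta^{0.1})}$, so the same bound holds there.

**Consecutive cells agree.** Let $x,x'$ be consecutive ports, and let $\mathbb E'$ denote expectation after deleting the edges between them. By Griffiths' inequality, $\mathbb E'e^{\beta p^2\bar x\bar x'}$ is at least its value for two isolated cells, which is at least $\frac13e^{\beta p^2(m-\delta)^2}$. Therefore
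$$\Pr[\bar x\bar x'\le0]\le\mathbb Ee^{-\beta p^2\bar x\bar x'}=\frac1{\mathbb E'e^{\beta p^2\bar x\bar x'}}\le e^{-\Omega(\Delta^{0.1})}.$$
Let $\mathcal X=\{x:|\bar x-m|\le\delta\}$. Let $\mathcal G$ be the event that each hub has all its ports in $\mathcal X$ or all its ports in $-\mathcal X$. There are $\mathrm{poly}(\Delta)$ cells, so $\Pr[\mathcal G]=1-o(1)$.

**Reserved ports are almost independent.** In the plus phase, a hub has the transfer matrix
$$T(x,x')=\sqrt{\pi_0(x)}\;e^{\beta p^2\bar x\bar x'}\sqrt{\pi_0(x')},\qquad x,x'\in\mathcal X .$$
Let $\vartheta$ be its Perron eigenvalue and $f$ its positive unit eigenvector. The cross-ratios of $T$ are at most $e^{4\eta}$, where $\eta=\beta p^2\delta^2=O(\Delta^{-0.1})$. By Birkhoff's theorem [Bir], $T$ contracts Hilbert's projective metric by the factor $\tanh\eta\le\eta$. So each column of $T^j$ is within projective distance $4\eta^j$ of $f$. Since $\sum_xf(x)T^j(x,x')=\vartheta^jf(x')$, we get
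$$T^j(x,x')=\vartheta^jf(x)f(x')\,e^{\pm4\eta^j}.$$

Put $\pi^+=f^2$, and let $\pi^-$ be its image under $x\mapsto-x$. These laws are exchangeable, because the Perron vector is unique. Apply the estimate to each gap of a hub with $d$ reserved ports. In phase $\omega$, the weight of these ports is $(\pi^\omega)^{\otimes d}$ times a constant, up to a factor $e^{\pm4(d+1)\eta^\lambda}$. By spin-flip symmetry the constant is the same in both phases. Choose $\lambda$ so that $\Delta^{\kappa'}\eta^\lambda=o(1)$.

**Effective weights.** Given $\mathcal G$, the probability of a phase vector $\omega$ is therefore proportional to $(1+o(1))\prod_{e=aa'}\mathcal Z_e(\omega_a,\omega_{a'})$. Here $\mathcal Z_e$ is the Ising weight of the connector or block, summed over any inner spins and averaged over $\pi^{\omega_a}\otimes\pi^{\omega_{a'}}$. By symmetry it has the form $\mathrm{const}\cdot e^{K_e\omega_a\omega_{a'}}$.

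For a connector, the energy is at most $w/m^2$ in absolute value. Given the two port averages, exchangeability shows that it has mean $w\,\omega_a\omega_{a'}+o(1)$ and variance $O(\beta p)=o(1)$. So $K_e=w+o(1)$, uniformly in $w$.

For a block, let $\hat m$ be the mean of one spin under $\pi^+$. Then $\sigma_\tau=\sigma_{\tau'}$ with probability $(1+\hat m^2\omega_a\omega_{a'})/2$, which gives (1). ∎

### 5.2 Analysis of one block

Split $L=L_A\cup L_B$ and $R=R_A\cup R_B$ into halves of size $d=r/2$. Bob owns the lifts of $L_B\cup R_B$ in every block, and Alice owns all other nodes.

For one block, Alice holds a $d\times d$ Gaussian matrix $X$ and Bob holds another, $Y$. The shared coins give independent uniform $d\times d$ sign matrices $S,S'$. Let $O,O'$ be orthogonal polar factors of them. Thus $\langle O,S\rangle=\|S\|_*$, the sum of the singular values, and likewise for $S'$. With rows $L_A,L_B$ and columns $R_A,R_B$, define
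$$\xi=\begin{pmatrix}\operatorname{sign}X&S\\S'&\operatorname{sign}(-O'Y^{\mathsf T}O)\end{pmatrix},\qquad Z=\frac{\langle X,Y\rangle}d .\tag{2}$$
Each party can compute the edges incident to its nodes. In the rest of the paper $X$ and $Y$ are independent. Then $\xi$ is uniform, and $Z$ has mean zero and variance one.

We write $\|\cdot\|_h$ for the $L^h$ norm of a random variable, and $\tilde K=K-\mathbb EK$.

**Lemma 5.4.** *If $\theta$ is a small enough constant, then $K=K(\xi)$ is $O(1/\Delta)$ for every $\xi$, and $s=\|\tilde K\|_2$ satisfies*
$$s=\Omega(\Delta^{-4}),\qquad\|\tilde K\|_h=O_h(s)\ \text{ for each fixed }h\ge2,\qquad\mathbb E[\tilde KZ]\ge s/8 .$$

*Proof.* We expand over cycles, as in the high-temperature analysis of spin glasses [ALR], and show that the 4-cycles dominate.

**The expansion.** Put $y_u=(\sigma_{u^+}+\sigma_{u^-})/2$ and $z_u=(\sigma_{u^+}-\sigma_{u^-})/2$. Exactly one of the two is nonzero. Write $y_L,y_R$ for the sums of $y$ over the two sides. The energy of the block without $\tau,\tau'$ is
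$$2\beta y_Ly_R+2\beta\sum_{u,v}\xi_{uv}z_uz_v ,$$
and $\mathcal R(\xi)$ is the expectation of $f=\cosh(4\beta y_L)$ under this energy.

Let $T=\{u:y_u\ne0\}$. Define a law on $y$, not depending on $\xi$, by
$$\bar{\mathbb P}(y)\propto2^{-|T|}(\cosh2\beta)^{|L\setminus T||R\setminus T|}\,e^{2\beta y_Ly_R}.$$
Let $t=\tanh2\beta$. Let $\gamma$ range over the edge sets of $K_{r,r}$ in which all degrees are even, and put $\xi^\gamma=\prod_{e\in\gamma}\xi_e$. Let $I_\gamma$ indicate that $\gamma$ touches no node of $T$. For $u,v\notin T$ write $e^{2\beta\xi_{uv}z_uz_v}=\cosh(2\beta)(1+t\xi_{uv}z_uz_v)$, and sum over $z$. This gives
$$\mathcal R(\xi)-\bar{\mathbb E}f=\frac1W\sum_{\gamma\ne\emptyset}t^{|\gamma|}\xi^\gamma\,\overline{\mathrm{Cov}}(f,I_\gamma),\qquad W=\sum_\gamma t^{|\gamma|}\xi^\gamma\,\bar{\mathbb E}I_\gamma .\tag{3}$$
Jensen's inequality for the average over $z$ gives $W\ge(\cosh2\beta)^{-r^2}\ge e^{-2\theta^2}\ge1/2$.

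**An upper bound on the coefficients.** Given $T$, the nonzero $y_u$ form a ferromagnetic Ising model on the complete bipartite graph on $T$. This holds both under $\bar{\mathbb P}$ and in the block with any signing.

Let $\bar f(T)\ge1$ be the conditional mean of $f$. Adding a node to $T$ as an isolated spin multiplies $\bar f$ by $\cosh4\beta$ if the node is in $L$, and by $1$ if it is in $R$. Turning on its couplings cannot decrease $\bar f$, by Griffiths' inequality. Hence, for each $u\in L$,
$$\bar f(T)-8\beta^2\mathbf 1[u\in T]\ \text{ is nondecreasing in }T.\tag{4}$$

Let $\Sigma$ be a sum of $r$ independent signs. Summing out the side $R$ gives
$$\bar f(L\cup R)-1\le\mathbb E\big[(\cosh4\beta\Sigma-1)(\cosh2\beta\Sigma)^r\big]\le8\beta^2\,\mathbb E\big[\Sigma^2e^{(8+2r)\beta^2\Sigma^2}\big]\le C_0\beta^2r,$$
with $C_0$ absolute. The last step uses $\beta r\le1/8$ and the fact that the even moments of $\Sigma$ are at most those of $\mathcal N(0,r)$. Consequently
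$$\mathcal R(\xi),\ \bar{\mathbb E}f\in[1,1+C_0\beta^2r],\qquad|\overline{\mathrm{Cov}}(f,I_\gamma)|\le C_0\beta^2r .\tag{5}$$
By (1), $K=O(1/\Delta)$.

**A lower bound for 4-cycles.** The law of $T$ under $\bar{\mathbb P}$ is proportional to $\mathcal Z(T)(\cosh2\beta)^{|L\setminus T||R\setminus T|}$, where $\mathcal Z(T)$ is the average of $e^{2\beta y_Ly_R}$ over uniform signs on $T$. For $u\in L\setminus T$, the ratio $\mathcal Z(T\cup\{u\})/\mathcal Z(T)$ is the mean of $\cosh(2\beta y_R)$ given $T$. This is nondecreasing in $T$ by the argument for (4), and the same holds with the sides exchanged. So both factors are log-supermodular, and the FKG inequality [FKG] applies to $T$.

Let $\gamma$ be a 4-cycle through $u\in L$. The function $I_\gamma$ is nonincreasing in $T$, so (4) gives
$$\overline{\mathrm{Cov}}(f,I_\gamma)\le8\beta^2\,\overline{\mathrm{Cov}}(\mathbf 1[u\in T],I_\gamma)=-8\beta^2\,\bar{\mathbb P}(u\in T)\,\bar{\mathbb E}I_\gamma\le-c_0\beta^2 .$$
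Here $c_0>0$ is absolute. Indeed, since $\beta r\le1/8$, each value of each $y_v$ has conditional probability at least an absolute constant given the other coordinates.

By symmetry, all 4-cycles have the same covariance. Let
$$Q=\binom r2^{-1}\sum_{|\gamma|=4}\xi^\gamma,$$
so that $\|Q\|_2=1$. The 4-cycles contribute $-s_*Q$ to the first sum in (3), where $s_*$ is at least an absolute constant times $\beta^6r^2$.

**The remaining terms.** A nonempty $\gamma$ is an edge-disjoint union of even cycles. So it is a 4-cycle or has at least six edges, and there are at most $(2r)^j$ sets $\gamma$ with $j$ edges. Bonami's inequality [Bon] states that
$$\Big\|\sum_\gamma a_\gamma\xi^\gamma\Big\|_h^2\le\sum_\gamma(h-1)^{|\gamma|}a_\gamma^2 .$$
With (5), the terms with $|\gamma|\ge6$ have total $L^h$ norm at most $C_h(\beta^2r)^4\le C_h'\theta^2s_*$, where the constants depend only on $h$.

The same inequality gives $\|Q\|_h\le(h-1)^2$ and $\|W-1\|_2=o(1)$. Since $W\ge1/2$, we have $|1/W-1|\le\min\{1,2|W-1|\}$. Hence $\|1/W-1\|_4=o(1)$ and $\|Q(1/W-1)\|_2=o(1)$.

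On the interval in (5), equation (1) gives $dK/d\mathcal R=m^2/2+o(1)$. We conclude that
$$\tilde K=\tfrac12m^2s_*(-Q+\mathcal E),\qquad\|\mathcal E\|_2\le2C_2'\theta^2+o(1),\qquad\|\mathcal E\|_h=O_h(1).\tag{6}$$
Choose $\theta$ so that $\|\mathcal E\|_2\le1/50$ for large $\Delta$. The bounds on $s$ and $\|\tilde K\|_h$ follow.

**The correlation.** Write $\xi^A,\xi^B$ for the two diagonal blocks in (2), and put $Y'=-O'Y^{\mathsf T}O$. The matrix $Y'$ is standard Gaussian and independent of $X,S,S'$. Also $\langle X,Y\rangle=-\operatorname{tr}(XO'^{\mathsf T}Y'O^{\mathsf T})$. Hence
$$\mathbb E[Z\mid\xi]=-\frac2{\pi d}\sum_{u,v,u',v'}\xi^A_{uv}\,O'_{u'v}\,\xi^B_{u'v'}\,O_{uv'} .$$
The only 4-cycle whose monomial in $(\xi^A,\xi^B)$ is $\xi^A_{uv}\xi^B_{u'v'}$ has remaining factor $S'_{u'v}S_{uv'}$. Therefore
$$\mathbb E[-QZ]=\binom r2^{-1}\frac2{\pi d}\big(\mathbb E\|S\|_*\big)^2 .$$
We have $\operatorname{tr}SS^{\mathsf T}=d^2$ and $\mathbb E\operatorname{tr}(SS^{\mathsf T})^2\le2d^3$. Hölder's inequality for the singular values then gives $(\mathbb E\|S\|_*)^2\ge d^3/2$. As $\binom r2\le2d^2$, we get $\mathbb E[-QZ]\ge1/(2\pi)$. By (6),
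$$\frac{\mathbb E[\tilde KZ]}s\ge\frac{1/(2\pi)-1/50}{1+1/50}>\frac18 .\qquad∎$$

## 6 The Amplifier

We first deduce Lemma 5.1 from Theorem 1.4, and then prove that theorem. Replacing an edge by a two-terminal network with the same effective coupling leaves the law of the other spins unchanged. Effective couplings in parallel add.

### 6.1 Proof of Lemma 5.1

Fix the amplifier of Theorem 1.4 with $\Gamma=5$. Its number of inputs $k$ is an absolute constant. Let $w_{\max}\ge2$ bound its weights.

Let $\hat F$ be its effective coupling after each non-input weight $w$ is replaced by $\hat w$. This replacement preserves the symmetry of the inputs. A first or second derivative of $\hat F$ is half the difference of two conditional means, or of two conditional covariances, of products of spins. So everywhere
$$|\partial_i\hat F|\le1,\qquad|\partial_i\partial_{i'}\hat F|\le1.\tag{7}$$

Define two-terminal skeletons $\mathcal S_j$ recursively.

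- $\mathcal S_0$ is a block in parallel with an edge of weight $1$.
- $\mathcal S_{j+1}$ is the amplifier with its inputs replaced by $k$ independent copies of $\mathcal S_j$, in parallel with an edge of weight $w_j$.

Let $K_j$ be the effective coupling of $\mathcal S_j$ under the weights of Lemma 5.3. Then
$$K_{j+1}=\hat F(K_j^{(1)},\dots,K_j^{(k)})+\hat w_j .$$
We choose the deterministic weight $w_j=1-\mathbb E\hat F(K_j^{(1)},\dots,K_j^{(k)})$, which keeps the mean near $1$.

Let $Z_j$ be $k^{-j/2}$ times the sum of $Z$ over the blocks of $\mathcal S_j$. Put
$$s_j=\|\tilde K_j\|_2,\qquad\varrho_j=\mathbb E[\tilde K_jZ_j]/s_j .$$
Fix an even $h\ge4$ with $(3/2)^h\ge4ek$. For a small constant $\varepsilon>0$, stop the recursion at the first level $H$ with $s_H\ge\varepsilon$.

**Claim 6.1.** *There are constants $C_1,C_2$, independent of $\varepsilon$, such that for small $\varepsilon$ and large $\Delta$:*

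1. *for $j\le H$, we have $\mathbb EK_j=1+o(1)$ uniformly in $j$, and $\mathbb E\tilde K_j^h\le C_1s_j^h$;*
2. *for $j<H$, we have $w_j\in[0,2]$, $\ 3s_j\le s_{j+1}\le\sqrt k\,s_j$, and $|\varrho_{j+1}-\varrho_j|\le C_2s_j$.*

Assume the claim for now. Since $s_0=\Omega(\Delta^{-4})$, we have $H\le5\log_3\Delta$. The skeleton $\mathcal S_H$ has $k^H$ blocks and $O(k^H)$ edges. Its realization has $n_0=O(\Delta k^H)\le\Delta^\kappa$ nodes, with $\kappa$ absolute. It uses $N_0=d^2k^H=\Omega(n_0\Delta)$ Gaussian pairs. Properties 1 and 2 of Lemma 5.1 hold by construction.

We have $\sum_{j<H}s_j\le3\varepsilon/2$ and $\varrho_0\ge1/8$. So $\varrho_H\ge1/10$ for small $\varepsilon$. Also $\varepsilon\le s_H\le\sqrt k\,\varepsilon$. Expanding $\tanh$ at $\mathbb EK_H$, where its derivative exceeds $0.4$, gives
$$\mathbb E[Z_H\tanh K_H]\ge0.04\,s_H-\|\tilde K_H\|_4^2\ge0.04\,s_H-C_1^{2/h}s_H^2\ge\varepsilon/50$$
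for small $\varepsilon$.

Let $\psi$ be the product of the phases of the two terminal hubs, which belong to Alice. By Lemma 5.3, its Gibbs expectation is $\tanh K_H+o(1)$, uniformly in the signings. Since $Z_H=\langle X,Y\rangle/\sqrt{N_0}$, property 3 follows. This proves Lemma 5.1.

*Proof of Claim 6.1.* Part 1 for $j=0$ follows from Lemma 5.4. Assume part 1 for some $j<H$, so that $s_j<\varepsilon$.

By (7), $\mathbb E\hat F$ is within $k\varepsilon+o(1)$ of $F(1,\dots,1)\in[0,1/2]$. So $w_j\in[0,2]$, and $\mathbb EK_{j+1}=1+\hat w_j-w_j=1+o(1)$.

At the point $(\mathbb EK_j,\dots,\mathbb EK_j)$, the partial derivatives of $\hat F$ have a common value $\Gamma_j/\sqrt k$. By continuity, $\Gamma_j\ge4$. Taylor's theorem and (7) give
$$\tilde K_{j+1}=\frac{\Gamma_j}{\sqrt k}\sum_{i=1}^k\tilde K_j^{(i)}+\mathcal E_j,\qquad\|\mathcal E_j\|_2\le\frac{k^2}2\|\tilde K_j\|_4^2\le C_2s_j^2,$$
where $C_2=k^2C_1^{2/h}/2$. Hence
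$$|s_{j+1}-\Gamma_js_j|\le C_2s_j^2,\qquad|\varrho_{j+1}s_{j+1}-\Gamma_j\varrho_js_j|\le C_2s_j^2 .$$
If $C_2\varepsilon\le1$, then $s_{j+1}\ge3s_j$ and $|\varrho_{j+1}-\varrho_j|\le2C_2s_j^2/s_{j+1}\le C_2s_j$.

It remains to control the moments. Reveal the $k$ inputs one at a time, and let $0=M_0,\dots,M_k=\tilde K_{j+1}$ be the Doob martingale. By (7), each increment is a centered 1-Lipschitz function of the new input. Its conditional variance is therefore at most $s_j^2$, and its conditional $h$-th moment is at most $2^h\mathbb E\tilde K_j^h$. The variance bound gives $s_{j+1}\le\sqrt k\,s_j$.

By the binomial theorem and Young's inequality, there are constants $C',C''$, depending only on $h$ and $k$, such that
$$(x+y)^h\le x^h+hx^{h-1}y+C'x^{h-2}y^2+2y^h,\qquad C'x^{h-2}s^2\le x^h/k+C''s^h .$$
Thus
$$\mathbb EM_i^h\le(1+1/k)\,\mathbb EM_{i-1}^h+C''s_j^h+2^{h+1}\mathbb E\tilde K_j^h .$$
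Iterating, and using the choice of $h$, we get
$$\mathbb E\tilde K_{j+1}^h\le ekC''s_j^h+\tfrac12\,3^h\,\mathbb E\tilde K_j^h\le\big(ekC''+\tfrac12C_1\big)s_{j+1}^h .$$
The induction closes if $C_1$ is at least $2ekC''$ and at least the constant from the base case. ∎

### 6.2 Construction of the amplifier

We now prove Theorem 1.4. A *module* is a network with nonnegative weights, a set of $k$ input edges, and a nonzero *output* $\varphi=\sum_ua_u\sigma_u$ with all $a_u\ge0$. We require a group of automorphisms that preserves the weights and the $a_u$ and permutes the inputs transitively.

Give every input the weight $1+t$. Primes denote derivatives in $t$ at $t=0$. Let $\Lambda_t(y)=\log\mathbb Ee^{y\varphi}$, and at $t=0$ put
$$v=\mathbb E\varphi^2,\qquad g=3v^2-\mathbb E\varphi^4 .$$
By the Lee–Yang theorem in Newman's form [New], $e^{\Lambda_0(y)}=\prod_j(1+y^2/\alpha_j^2)$ for real numbers $\alpha_j$ with $\sum_j\alpha_j^{-2}=v/2$. Hence $g=12\sum_j\alpha_j^{-4}>0$, and
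$$\Lambda_0(y)-\frac{vy^2}2=-\frac{gy^4}{24}+O(y^6),\qquad\Lambda_0(y)-\frac{vy^2}2\le-c\min\{y^4,y^2\}\quad(y\in\mathbb R),\tag{8}$$
with constants depending on the module. If $v'>0$, we define the *merit* of the module as
$$\mathcal M=\frac{(v')^2}{kg}.$$
By symmetry, $(v')^2/k$ is the squared norm of the gradient of $\mathbb E\varphi^2$ in the input weights.

**The Curie–Weiss step.** Take $M$ disjoint copies of a module, and let $\Sigma$ be the sum of their outputs. Multiply the Ising weight by $\exp(\Sigma^2/(2Mv))$. This adds edges with nonnegative weights that do not depend on $t$. The result is a module with $Mk$ inputs and output
$$\Phi=\frac{(gM)^{1/4}}{Mv}\,\Sigma .$$
Let $\zeta_M$ be $\Phi$ plus an independent centered Gaussian of variance $\epsilon_M=\sqrt{g/M}\,/v$. Let $\zeta$ have density proportional to $e^{-u^4/24}$.

**Claim 6.2.** *Let $f$ be continuous with $|f(u)|\le Ce^{C|u|}$. As $M\to\infty$, at $t=0$,*
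$$\mathbb Ef(\zeta_M)\to\mathbb Ef(\zeta),\qquad\frac{(\mathbb Ef(\zeta_M))'}{\sqrt{Mk}}\to\frac{\sqrt{\mathcal M}}2\,\mathrm{Cov}\big(f(\zeta),\zeta^2\big).$$

*Proof.* We have $\exp(\Sigma^2/(2Mv))\propto\int\exp(y\Sigma-Mvy^2/2)\,dy$. In the resulting joint law of the spins and $y$, the variable $y$ is conditionally Gaussian with mean $\Sigma/(Mv)$ and variance $1/(Mv)$. So $(gM)^{1/4}y$ has the law of $\zeta_M$. Summing out the spins, the density of $\zeta_M$ at $u$ is proportional to
$$\exp\big(M[\Lambda_t(y)-vy^2/2]\big),\qquad y=(gM)^{-1/4}u .$$
By (8), at $t=0$ this converges to $e^{-u^4/24}$. It is also at most $e^{-c'\min\{u^4,u^2\}}$, with $c'>0$ independent of $M$. Dominated convergence gives the first limit.

Differentiating the density gives $(\mathbb Ef(\zeta_M))'=\mathrm{Cov}(f(\zeta_M),M\Lambda'(y))$. The function $\Lambda'(y)$ is the change in the mean of $\sum_{uw\text{ input}}\sigma_u\sigma_w$ caused by the tilt $e^{y\varphi}$. So it is bounded and even, and it equals $v'y^2/2+O(y^4)$. Thus $\sqrt M\Lambda'(y)$ converges to $v'u^2/(2\sqrt g)$ and is $O(u^2)$ uniformly in $M$. Dominated convergence gives the second limit. ∎

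**The merit grows.** We have $\mathbb E\Phi^2=\mathbb E\zeta_M^2-\epsilon_M$, and $\Phi$ and $\zeta_M$ have the same fourth cumulant. By Claim 6.2, $(\mathbb E\Phi^2)'>0$ for large $M$, and the merit of the new module converges to
$$\mathcal M\cdot\frac{\mathrm{Var}(\zeta^2)^2}{4\big(3(\mathbb E\zeta^2)^2-\mathbb E\zeta^4\big)} .$$
Integration by parts gives $\mathbb E\zeta^4=6$. In terms of Euler's gamma function,
$$x:=(\mathbb E\zeta^2)^2=24\,\frac{\Gamma(3/4)^2}{\Gamma(1/4)^2}=2.7416\ldots$$
The merit is therefore multiplied, in the limit, by
$$\frac{(6-x)^2}{12(x-2)}>\frac{(6-2.75)^2}{12\cdot0.75}>1.17 .$$

Start from two spins joined by one input edge, with output $\sigma_1+\sigma_2$. This module has $v'=2/\cosh^2 1>0$. Apply the Curie–Weiss step repeatedly, each time with a finite $M$ large enough to multiply the merit by at least $1.1$. We obtain finite modules of arbitrarily large merit.

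**Attaching the terminals.** Fix $z>0$ so small that $\frac12\log\mathbb E\cosh(z\zeta)<\frac12$. Take a module of merit $\mathcal M$ with $k$ inputs, and apply one more Curie–Weiss step. Add terminals $a,a'$ with the ferromagnetic weight $\exp(z\Phi(\sigma_a+\sigma_{a'})/2)$. The effective coupling is
$$F=\tfrac12\log\mathbb E\cosh(z\Phi)=\tfrac12\log\mathbb E\cosh(z\zeta_M)-z^2\epsilon_M/4 .$$
For large $M$ it lies in $[0,1/2]$ at $t=0$. By symmetry, each of the $Mk$ partial derivatives equals $F'/(Mk)$. Claim 6.2 gives
$$\sqrt{Mk}\;\partial_iF(1,\dots,1)\longrightarrow\sqrt{\mathcal M}\cdot\frac{\mathrm{Cov}(\cosh z\zeta,\zeta^2)}{4\,\mathbb E\cosh z\zeta}.$$
The covariance is positive, since both functions are strictly increasing in $|\zeta|$. The last factor does not depend on the module. Choosing first $\mathcal M$ and then $M$ large makes the left side exceed any given $\Gamma$. This proves Theorem 1.4 and completes the proof of Theorem 1.1. ∎

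## References

- [ACK] S. Assadi, Y. Chen, S. Khanna. Sublinear algorithms for $(\Delta+1)$ vertex coloring. SODA 2019.
- [AGM] K. J. Ahn, S. Guha, A. McGregor. Graph sketches: sparsification, spanners, and subgraphs. PODS 2012.
- [ALR] M. Aizenman, J. L. Lebowitz, D. Ruelle. Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Comm. Math. Phys.*, 1987.
- [BBS] R. Bauerschmidt, D. C. Brydges, G. Slade. *Introduction to a Renormalisation Group Method*. Springer, 2019.
- [Bir] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 1957.
- [BK] A. Benczúr, D. Karger. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. STOC 1996.
- [BL] Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 2006.
- [Bon] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.
- [CCFS] J. T. Chayes, L. Chayes, D. S. Fisher, T. Spencer. Finite-size scaling and correlation lengths for disordered systems. *Phys. Rev. Lett.*, 1986.
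- [CR] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. STOC 2011.
- [DG] B. Derrida, E. Gardner. Renormalisation group study of a disordered model. *J. Phys. A*, 1984.
- [Dys] F. J. Dyson. Existence of a phase-transition in a one-dimensional Ising ferromagnet. *Comm. Math. Phys.*, 1969.
- [EN] R. S. Ellis, C. M. Newman. Limit theorems for sums of dependent random variables occurring in statistical mechanics. *Z. Wahrsch. Verw. Gebiete*, 1978.
- [FHY] W. Feng, T. P. Hayes, Y. Yin. Distributed Metropolis sampler with optimal parallelism. SODA 2021; arXiv:1904.00943.
- [FKG] C. M. Fortuin, P. W. Kasteleyn, J. Ginibre. Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.*, 1971.
- [FSY] W. Feng, Y. Sun, Y. Yin. What can be sampled locally? PODC 2017.
- [Gri] R. B. Griffiths. Correlations in Ising ferromagnets. *J. Math. Phys.*, 1967. The general form is due to D. G. Kelly and S. Sherman, *J. Math. Phys.*, 1968.
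- [Har] A. B. Harris. Effect of random defects on the critical behaviour of Ising models. *J. Phys. C*, 1974.
- [HLPS] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC 2019.
- [JS] M. Jerrum, A. Sinclair. Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.*, 1993.
- [LY] H. Liu, Y. Yin. Simple parallel algorithms for single-site dynamics. STOC 2022; arXiv:2111.04044.
- [New] C. M. Newman. Inequalities for Ising models and field theories which obey the Lee–Yang theorem. *Comm. Math. Phys.*, 1975.
- [RW] D. Randall, D. Wilson. Sampling spin configurations of an Ising system. SODA 1999.
- [SG] B. Simon, R. B. Griffiths. The $(\varphi^4)_2$ field theory as a classical Ising model. *Comm. Math. Phys.*, 1973.
- [Sly] A. Sly. Computational transition at the uniqueness threshold. FOCS 2010.
- [Sob] J. Z. Sobel. Congested clique counting for local Gibbs distributions. arXiv:2508.13083.
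- [SS] A. Sly, N. Sun. Counting in two-spin models on $d$-regular graphs. *Ann. Probab.*, 2014.
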